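# Granger Causality Testing after Overselection: the Size and Power of Post-Double-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The post-double-selection Granger causality test is justified when the lasso retains very few variables, yet it is implemented with a cap that lets each lasso retain half as many variables as there are observations. We derive its exact limit distribution in this regime, for a VAR made of a small core and many irrelevant Gaussian white noise series. The LM form can have size arbitrarily close to one. The $F$ form is always oversized, but only mildly: for one causing variable a nominal 5% test has asymptotic size below 8%, and the worst-case distortion vanishes as the tested block grows. The main cost is a loss of power, which we compute. A correction based only on the numbers of selected variables restores the nominal size.

## 1 Introduction

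Hecq, Margaritella and Smeekes (2019), henceforth HMS, test for Granger causality in large VARs by adapting the post-double-selection (PDS) method of Belloni, Chernozhukov and Hansen (2014). They run one lasso for the outcome and one for each tested regressor, and then apply least squares with all selected controls.

Their theory keeps the number of selected variables below order $T^{1/4}$, where $T$ is the sample size. Their implementation is far more liberal. Information criteria tend to overselect, so they cap each lasso at $T/2$ variables and use an $F$ statistic as a small-sample correction (HMS, Remarks 8 and 9). The controls then absorb a large share of the degrees of freedom, and they were chosen for their spurious fit. Nevertheless, the simulated size is only about 7%. We ask what the distribution of the test is when it overselects on this scale.

Existing theory does not answer this question. Results on lasso-based inference, such as Chernozhukov et al. (2021), Adamek, Smeekes and Wilms (2023) and Chetverikov, Sørensen and Tsyvinski (2026), rely on accurate first-stage fits. Wüthrich and Zhu (2023) study the opposite problem of underselection. Anatolyev (2012) and Cattaneo, Jansson and Newey (2018) allow proportionally many controls, but these are not chosen by looking at the outcome.

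In the proportional regime, Bayati and Montanari (2012) and Miolane and Montanari (2021) describe a single lasso, and Celentano, Montanari and Wei (2023) study debiasing with a known design covariance. The closest work is Celentano and Montanari (2021), who characterize two lassos on a common design at the accuracy of a law of large numbers. We need their joint fluctuations at order $T^{-1/2}$, and also the least squares refit on the union of their supports.

We obtain both from the exact joint density of all the lasso solutions, which we compare with the density they would have on independent designs. The use of the joint density of a lasso and its subgradient goes back to Zhou (2014), and the change of measure follows Le Cam's contiguity argument.

Section 2 introduces the model and Section 3 the corrected test. Section 4 states the asymptotic results, Section 5 evaluates them numerically, and Section 6 concludes. Proofs are in the appendix.

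We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. $Z_S$ holds the columns of $Z$ indexed by $S$, $M_A$ is the residual maker of a matrix $A$, and $M_S=M_{Z_S}$.

## 2 High-dimensional Granger causality tests

The system has a core $(x_t,w_t)$ of fixed dimension and $K$ further series $z_t$. The block $x_t\in\mathbb R^q$ is tested, and $w_t\in\mathbb R^k$ contains the outcome $y_t$. The equation of interest is
$$y_t=\beta'x_{t-1}+h'w_{t-1}+u_t,\qquad H_0:\beta=0 .$$
The series in $z_t$ are irrelevant, but the researcher does not know which controls belong to the core.

Let $y_0\in\mathbb R^T$ stack the outcomes, let $y_1,\dots,y_q$ stack the lagged tested series, and put $Y=(y_0,\dots,y_q)$. Let $W$ and $Z$ stack the lagged controls. For $i=0,\dots,q$, the $i$-th lasso minimizes
$$\tfrac12\|y_i-Wh-Zb\|_2^2+\sqrt T\lambda_{i,T}\,(\|h\|_1+\|b\|_1).\tag{1}$$

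The final regression is of $y_0$ on $y_1,\dots,y_q$ and the $\hat s$ controls selected at least once. Let $t_1,\dots,t_q$ be the ordinary $t$-statistics of the tested series and $\mathcal R^2$ their partial coefficient of determination. The two forms of the test use
$$LM=T\mathcal R^2,\qquad F=\frac{T-\hat s-q}{q}\,\frac{\mathcal R^2}{1-\mathcal R^2},$$
with $\chi^2_q$ and $F_{q,T-\hat s-q}$ critical values respectively.

## 3 Inference after overselection by the lasso

Let $\kappa=K/T$, and suppose that lasso $i$ selects about $d_iT$ variables, where $0<d_i<\min(1,\kappa)$. Define
$$\pi_i=d_i/\kappa,\qquad p_i=1-\pi_i,\qquad \alpha_i=\Phi^{-1}(1-\pi_i/2),\qquad m_i=2\alpha_i\varphi(\alpha_i)/p_i,$$
$$H_i=(1+\alpha_i^2)d_i-\kappa p_im_i,\qquad R_i=\frac{(1-d_i)^2}{1-H_i},$$
$$\bar\kappa=\kappa\prod_{i=0}^qp_i,\qquad \nu=1-\kappa+\bar\kappa,\qquad D_i=R_i+\bar\kappa m_i .$$
About $\bar\kappa T$ controls are never selected, and about $\nu T$ degrees of freedom remain. For $l=1,\dots,q$ put $\omega_l=d_0d_l/\kappa$, $\mu_l=\bar\kappa m_0m_l$ and
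$$\gamma_l=\frac{(1-\pi_lH_0)(1-\pi_0H_l)+(d_0-H_0)(d_l-H_l)/\kappa}{(1-\omega_l)^3}.$$
Size and power are governed by
$$\sigma_l^2=1+\frac{\nu\mu_l(1+\mu_l\gamma_l)}{D_0D_l},\qquad 
a_l=\sqrt{\frac{\nu}{D_0D_l}}\left(\sqrt{R_0R_l}+\frac{\mu_l\sqrt{(1-H_0)(1-H_l)}}{1-\omega_l}\right).\tag{2}$$

**Algorithm 1 (PDS test corrected for overselection).**

**[1]** Run the lassos (1) and the final regression. Let $T\hat d_i$ be the number of variables selected by lasso $i$.

**[2]** Compute $\hat\sigma_l^2$ from (2) at $d_i=\hat d_i$.

**[3]** Compare $\sum_lt_l^2/\hat\sigma_l^2$ with the $\chi_q^2$ critical value.

## 4 Asymptotic Properties

**Assumption 1.**

(a) The $z_t$ are i.i.d. $N(0,I_K)$ and independent of the core, and $K=\kappa T$ with $\kappa>0$ fixed.

(b) $W'W/T\xrightarrow{p}\Sigma_W$, which is positive definite, and $y_i'M_Wy_i/T\xrightarrow{p}\varsigma_i^2>0$. For $i\ne l$, the variables $\rho_{il}=y_i'M_Wy_l/(\varsigma_i\varsigma_l\sqrt T)$ are $O_p(1)$, and $(\rho_{01},\dots,\rho_{0q})\xrightarrow{d}N(\delta,I_q)$.

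(c) The penalties are deterministic or depend only on the core, and $\lambda_{i,T}/\varsigma_i\xrightarrow{p}\lambda_i\in(0,\infty)$. With $d_i$ the unique solution of $\lambda_i=\alpha_i\sqrt{R_i}$, we have $\nu>0$.

Part (b) says that a researcher who knew the core could use the classical test, with noncentrality $\delta$. It holds for a stable core VAR with nondegenerate i.i.d. innovations having four moments and $\beta_l=\delta_l\varsigma_0/(\varsigma_l\sqrt T)$, provided the tested series are partially uncorrelated given $w_t$. This proviso is empty for $q=1$. Feedback within the core is allowed, and there is no beta-min condition, so the lasso may miss relevant controls. In part (c), uniqueness follows from Miolane and Montanari (2021, Proposition 3.1), and $\nu>0$ makes the final regression feasible.

**Theorem 1.** *Under Assumption 1, $\hat d_i\xrightarrow{p}d_i$ and $\hat s/T\xrightarrow{p}1-\nu$. The residual variance estimator of the final regression converges in probability to $\varsigma_0^2R_0/D_0$, and*
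$$(t_1,\dots,t_q)\xrightarrow{d}N\big((a_l\delta_l)_{l\le q},\ \operatorname{diag}(\sigma_l^2)\big).$$
*Moreover, $qF=\sum_lt_l^2+o_p(1)$ and $LM=qF/\nu+o_p(1)$. In particular, Algorithm 1 has asymptotically exact size.*

The size of the LM form therefore tends to one as $\nu\to0$, so the $F$ correction matters at first order. The next result bounds the distortion that remains.

**Theorem 2.** *For all $q$, $\kappa$ and $d_0,\dots,d_q$ with $\nu>0$:*

*(i) $1<\sigma_l^2\le5/4$. For $q=1$, the nominal 5% $F$ test has asymptotic size strictly between 5% and 8%.*

*(ii) $\sum_l(\sigma_l^2-1)\le C\log(2q)$, and the asymptotic size of the $F$ test exceeds its nominal level by at most $C\log(2q)/\sqrt q$, where $C$ is an absolute constant.*

*(iii) $0<a_l^2<\nu$.*

**Remark 1.** The efficiency of the corrected test relative to knowing the core is $a_l^2/\sigma_l^2$. Adding the same number of irrelevant controls without looking at the data would give efficiency $\nu$, so selected noise is strictly more costly. If $\kappa\to\infty$ with the $d_i$ fixed and $\sum_id_i<1$, then $D_i\to\infty$ and $\mu_l\to0$. Hence $\sigma_l^2\to1$ and $a_l\to0$: the size becomes exact while local power disappears.

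**Remark 2.** The theorems do not cover penalties chosen from $Z$, for instance by AIC, or autocorrelated series in $z_t$. The second restriction is substantive. Mikusheva and Sølvsten (2023) show that many autocorrelated controls combined with feedback can bias least squares even without selection.

## 5 Numerical Illustration

The table evaluates (2) for $q=1$ and $d_0=d_1=d$, at nominal level 5%.

| $\kappa$ | $d$ | $\nu$ | $\sigma_1^2$ | Size of $F$ (%) | Size of $LM$ (%) | Efficiency |
|---|---|---|---|---|---|---|
| 1 | 0.10 | 0.81 | 1.08 | 5.9 | 9.0 | 0.52 |
| 1 | 0.25 | 0.56 | 1.16 | 6.9 | 17.3 | 0.35 |
| 1 | 0.50 | 0.25 | 1.19 | 7.2 | 36.9 | 0.18 |
| 2.5 | 0.25 | 0.53 | 1.10 | 6.2 | 17.7 | 0.20 |
| 25 | 0.25 | 0.50 | 1.01 | 5.2 | 16.8 | 0.04 |

The third row corresponds to both lassos reaching the cap of HMS. The error variance is then underestimated by 38%, yet the size is only 7.2%.

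For their first design with AIC, HMS (Table 1) report sizes of 7.0% at $K=T=50$ and 7.2% at $K=T=100$, with powers of 13.6% and 20.4%. The third row, with $\delta=0.2\sqrt{4T/3}$, gives powers of about 14% and 21%. Their design lies outside Assumption 1, so this agreement is only suggestive.

## 6 Conclusion

When the lasso selects a number of noise variables proportional to the sample size, the PDS $t$-statistics remain asymptotically normal, with an explicit and uniformly small variance inflation. The $F$ test thus has nearly correct size even when most of its efficiency is gone, so good simulated size is weak evidence that a tuning rule works well. Dependent irrelevant series and correlated tested blocks remain open.

## Appendix A: Proofs

Divide $W$ and $Z$ by $\sqrt T$, and divide $y_i$ and $\lambda_{i,T}$ by $\varsigma_i$. Then $Z$ has $N(0,1/T)$ entries and the penalty level is $\lambda_{i,T}\to\lambda_i$. Put $N=q+1$ and
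$$e_i=1-d_i,\quad \tau_i^2=\frac1{1-H_i},\quad P_i=d_i-H_i,\quad C_i=\kappa-d_i-P_i,\quad\theta_i=\tau_i^2P_i,\quad\omega_{il}=\frac{d_id_l}\kappa .$$
Let $\xi_0,\dots,\xi_q$ be independent $N(0,1)$ variables, let $c(\xi_i)$ be $\xi_i$ clipped to $[-\alpha_i,\alpha_i]$, and let $\eta(\xi_i)=\xi_i-c(\xi_i)$. Direct integration gives
$$\kappa\,\mathbb E\eta^2=H_i,\qquad \kappa\,\mathbb E\eta c=P_i,\qquad\kappa\,\mathbb Ec^2=C_i .$$
We also use $R_i=\tau_i^2e_i^2$, $\theta_i=1-\tau_i^2e_i$ and $\theta_iP_i=R_i-e_i+P_i$.

We need the Kac–Rice formula (see Azaïs and Wschebor, 2009, Chapter 6). Let $\mathcal Z$ be a nondegenerate Gaussian vector. Suppose that, on an open set, $\Psi(\mathcal Z,u)$ is smooth, has the dimension of $u$, and is a submersion in $\mathcal Z$. For $f\ge0$ vanishing outside that set,
$$\mathbb E\sum_{u}f(\mathcal Z,u)=\int p_{\Psi(\mathcal Z,u)}(0)\,\mathbb E\big[f\,|\det\partial_u\Psi|\ \big|\ \Psi(\mathcal Z,u)=0\big]\,du,\tag{A.1}$$
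where the sum is over nondegenerate zeros. This is the coarea formula applied to the two projections of the manifold $\{\Psi=0\}$, with the density and conditional law also defined by the coarea formula.

**Lemma A.1.** *Let $y_i$ be deterministic with $\|y_i\|^2/T\to1$. Let $b_i$ be its lasso coefficient on $Z$, with support $S_i$, and put $r_i=y_i-Zb_i$, $g_i=Z'r_i$, $\eta_i=b_i/\tau_i$ and $c_i=g_i/\sqrt{R_i}$. Then, in probability, $|S_i|/T\to d_i$, $\|r_i\|^2/T\to R_i$, and the empirical law of the coordinates of $(\eta_i,c_i)$ converges in Wasserstein-2 distance to that of $(\eta(\xi_i),c(\xi_i))$.*

**Proof.** Take first a standard Gaussian response. Miolane and Montanari (2021, Theorems 3.2 and 3.3, Corollary 4.1, with zero signal) give the first two limits. They also show that the empirical law of $b_i+g_i/\hat e$, where $\hat e=1-|S_i|/T$, converges to $N(0,\tau_i^2)$ in Wasserstein-2 distance. All three statements hold uniformly over penalties in compact subsets of $(0,\infty)$.

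Soft thresholding $b_i+g_i/\hat e$ at $\lambda_{i,T}/\hat e\to\alpha_i\tau_i$ returns $b_i$, which gives the third claim. Rotational invariance, rescaling and the uniformity in the penalty transfer the claims to deterministic $y_i$. ∎

**Lemma A.2.** *Let $\tilde G$ be $(T-N)\times K$ with i.i.d. $N(0,1/T)$ entries. Let $S_0,\dots,S_q\subset\{1,\dots,K\}$ be deterministic with union $S$. Suppose the proportions in the cells of their Venn diagram converge to those of independent events with probabilities $\pi_i$. Put $\tilde J_i=\det(\tilde G_{S_i}'\tilde G_{S_i})$ and $\mathcal D=\prod_i\tilde J_i/\mathbb E\tilde J_i$.*

*(a) $\mathcal D$ is bounded in $L^2$, and $\mathbb E\mathcal D\to\prod_{i<l}(1-\omega_{il})^{-2}$.*

*(b) Let $f_T\in[0,1]$ depend only on the compressions of $\tilde G_S'\tilde G_S$ and its inverse to a deterministic subspace $\mathcal E$ of bounded dimension. Then $\operatorname{Cov}(\mathcal D,f_T)\to0$.*

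**Proof.** (a) By Gram–Schmidt, $\tilde J_i/\mathbb E\tilde J_i=\prod_{j\in S_i}T\|M_{ij}\tilde G_j\|^2/\operatorname{tr}M_{ij}$, where $M_{ij}$ is the residual maker of the earlier columns in $S_i$. The factors are independent normalized chi-squares with degrees of freedom of order $T$. Each product therefore has bounded moments of every order, and so does $\mathcal D$.

Given the earlier columns, the product of the factors involving column $j$ has mean
$$1+\sum_{i<l:\ j\in S_i\cap S_l}\frac{2\operatorname{tr}(M_{ij}M_{lj})}{\operatorname{tr}M_{ij}\operatorname{tr}M_{lj}}+O(T^{-3/2}).$$
Suppose $n$ earlier columns lie in $S_i\cap S_l$. Given them, $M_{ij}$ and $M_{lj}$ are independent uniform projections in a space of dimension $T-N-n$. The summand is thus $2/(T-N-n)+o(1/T)$ in $L^1$, uniformly in $j$, and it is always $O(1/T)$.

The product $\mathcal K$ of these conditional means is therefore bounded above and away from zero, and it converges in probability to $\prod(1-\omega_{il})^{-2}$. Since $\mathbb E(\mathcal D/\mathcal K)=1$, the claim follows.

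(b) $\mathcal D$ is invariant under rotations acting separately on the coordinates in each cell. For fixed $n$ and large $T$, there are $n$ such rotations carrying $\mathcal E$ to mutually orthogonal subspaces.

On the sum of these subspaces, the two compressions are a smooth invertible function of two independent Wishart matrices: a Schur complement and its remainder. Both have degrees of freedom of order $T$. By Scheffé's lemma, the standardized compressions converge in total variation to Gaussian matrices whose disjoint diagonal blocks are independent.

The average of the $n$ rotated copies of $f_T$ thus has variance at most $1/n+o(1)$. It has the same covariance with $\mathcal D$ as $f_T$. Apply Cauchy–Schwarz and let $n\to\infty$. ∎

**Lemma A.3.** *Let $Y$ be deterministic, with $\Gamma=Y'Y/T$ satisfying $\Gamma_{ii}\to1$ and $\sqrt T\Gamma_{il}\to\rho_{il}$ for $i\neq l$. Run the $N$ lassos on $Z$ alone, and put $S=\bigcup S_i$, $\mathbf r=(r_0,\dots,r_q)$ and $\Sigma=Y'M_SY/T$. Then, in probability, $|S|/T\to1-\nu$ and*
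$$\mathbf r'\mathbf r/T\to\operatorname{diag}(R_i),\qquad\mathbf r'Y/T\to\operatorname{diag}(e_i),\qquad\Sigma\to\operatorname{diag}(\nu R_i/D_i).$$
*The variables $t_{il}=\sqrt{\nu T}\,\Sigma_{il}/\sqrt{\Sigma_{ii}\Sigma_{ll}}$, $i<l$, converge jointly to independent normal variables. The limit of $t_{0l}$ is $N(a_l\rho_{0l},\sigma_l^2-a_l^2)$.*

**Proof.** *Step 1: the exact density.* The vector $v_i=b_i+g_i$ determines $b_i$ and $g_i$ by soft thresholding. Call $(r_i,v_i)_{i\le q}$ the state. Collect the vectors into matrices $\mathbf b,\mathbf g,\mathbf c$, and put
$$Q=\mathbf r'\mathbf r/T,\quad B=\mathbf b'\mathbf b/T,\quad L=Q+\mathbf g'\mathbf b/T,\quad V=\Gamma-L'Q^{-1}L .$$

For the moment let $Y$ be standard Gaussian. Given $\Gamma$, it is a uniformly rotated copy of our $Y$, and rotation does not affect the law of the quantities in the lemma. The optimality conditions say that the state is a zero of $(Z\mathbf b+\mathbf r-Y,\ \mathbf g-Z'\mathbf r)$. Almost surely this zero is unique and nondegenerate (Tibshirani, 2013). The Jacobian in the state is $\prod_iJ_i$, where $J_i=\det(Z_{S_i}'Z_{S_i})$.

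For fixed $\mathbf r$, the rows of $Z'\mathbf r$ are i.i.d. $N(0,Q)$. Given $Z'\mathbf r=\mathbf g$,
$$Z=\mathbf rQ^{-1}\mathbf g'/T+\mathbf r_\perp G,\tag{A.2}$$
where $\mathbf r_\perp$ is an orthonormal basis of the complement of $\mathbf r$, and $G$ has i.i.d. $N(0,1/T)$ entries. At a zero, $L=\mathbf r'Y/T$ and $TV=\mathbf b'G'G\mathbf b$. The latter matrix is Wishart with $T-N$ degrees of freedom and scale $B$.

Apply (A.1) and divide by the Wishart density of $\Gamma$. Where $Q$, $B$ and $V$ are positive definite, the density of the state given $\Gamma$ is
$$\frac{k_{T,N}}{(2\pi)^{(T+K)N/2}}\,
\frac{|V|^{(T-2N-1)/2}\exp\{-\frac12\operatorname{tr}(Q^{-1}\mathbf g'\mathbf g)-\frac T2\operatorname{tr}(B^{-1}V)\}}{|Q|^{K/2}\,|B|^{(T-N)/2}\,|\Gamma|^{(T-N-1)/2}}\ \mathbb E_*\prod_iJ_i .\tag{A.3}$$
Here $k_{T,N}\to1$ by Stirling's formula, and $\mathbb E_*$ refers to $G$ conditioned on $\mathbf b'G'G\mathbf b=TV$. The true conditional law of $G$ is this law weighted by $\prod J_i$.

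Formula (A.3) holds for almost every $\Gamma$. For fixed $T$ the supports are almost surely locally constant in $Y$, so a sufficiently small perturbation of $\Gamma$ lets us assume that it holds.

*Step 2: independent designs.* Let $\mathbb Q$ be the law of the state when each lasso has its own design and its own uniformly rotated response. Its density is the product of the $N=1$ versions of (A.3).

Under $\mathbb Q$, the $v_i$ are independent and invariant under permutations and sign changes of coordinates. The directions of the $r_i$ are uniform and independent of everything else. By Lemma A.1 and independent permutation, the joint empirical law of the coordinates converges to the product law. In particular, the $S_i$ satisfy the condition of Lemma A.2.

All pairs are treated alike, so we describe the pair $(0,1)$ and drop its subscripts. Put
$$\zeta=\frac{r_0'r_1}{\sqrt{TR_0R_1}},\qquad X_{\eta c}=\frac{\eta_0'c_1}{\sqrt T},\qquad X_o=\frac1{\sqrt T}\sum_{j\notin S}c_{0j}c_{1j}.$$
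Define $X_{\eta\eta},X_{c\eta},X_{cc}$ in the same way, and let a subscript $\xi$ stand for $\eta+c$.

Condition on the absolute values of the coordinates and apply Lindeberg's theorem to the signs. Wasserstein-2 convergence and truncation give the Lindeberg condition and the limiting covariances. The $X$'s converge to centered Gaussian variables whose covariances are $\kappa$ times those of the corresponding functions of $(\xi_0,\dots,\xi_q)$. Also, $\zeta$ converges to an independent $N(0,1)$ variable, and different pairs are independent in the limit.

By Skorokhod's representation, in Steps 3–5 we may fix a sequence of states along which all these limits hold.

*Step 3: the explicit factors.* The matrices $Q,B,L,V$ have off-diagonal entries $O(T^{-1/2})$ and diagonal limits $R_i,\ \tau_i^2H_i,\ e_i,\ H_i$. Define
$$\epsilon_0=X_{\eta c}+e_0\zeta,\qquad\epsilon_1=X_{c\eta}+e_1\zeta,\qquad U=\zeta-X_{\eta\eta},$$
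$$\Lambda=\frac{\tau_0^2\epsilon_0+\tau_1^2\epsilon_1-U}{\tau_0\tau_1},\qquad\Delta=\rho-\Lambda .$$
Then $\sqrt TL_{10}=\sqrt{R_1}\tau_0\epsilon_0$, $\sqrt TB_{01}=\tau_0\tau_1X_{\eta\eta}$ and $\sqrt TV_{01}=\Delta+X_{\eta\eta}/(\tau_0\tau_1)+o(1)$. For $i=0,1$, the pair lowers $V_{ii}$ from its $N=1$ value by $(\tau_i\epsilon_i-\zeta/\tau_i)^2/T+o(1/T)$.

For symmetric matrices $A,E$ of this nearly diagonal kind, up to $O(T^{-3/2})$,
$$\log|A|=\sum_i\log A_{ii}-\sum_{i<l}\frac{A_{il}^2}{A_{ii}A_{ll}},$$
$$\operatorname{tr}(A^{-1}E)=\sum_i\frac{E_{ii}}{A_{ii}}+\sum_{i<l}\frac{A_{il}^2(E_{ii}/A_{ii}+E_{ll}/A_{ll})-2A_{il}E_{il}}{A_{ii}A_{ll}} .$$
Leave out the $J_i$ for now. The ratio of (A.3) to the density of $\mathbb Q$ is then asymptotically a product over pairs. The differing powers of $B_{ii}$ and $V_{ii}$ give the constant $\tau_0\tau_1/\sqrt{H_0H_1}$. Since $V_{ii}^{-1}-B_{ii}^{-1}\to1$, the exponent is
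$$\zeta X_{cc}+\frac{\kappa-C_0-C_1}2\zeta^2+\frac{X_{\eta\eta}^2+\rho^2}2-\frac{\Delta^2}{2H_0H_1}-\frac12\sum_{i=0}^1\Big(\tau_i\epsilon_i-\frac\zeta{\tau_i}\Big)^2 .\tag{A.4}$$

*Step 4: the determinants.* Under $\mathbb E_*$ we can write $G=\tilde G\mathcal T$, where
$$\mathcal T=I+\mathbf b(\tilde V^{-1/2}V^{1/2}-I)(\mathbf b'\mathbf b)^{-1}\mathbf b',\qquad\tilde V=\mathbf b'\tilde G'\tilde G\mathbf b/T.$$
Let $\mathcal T_0$ be obtained by replacing $\tilde V^{-1/2}V^{1/2}$ with its limit $\operatorname{diag}(1/\tau_i)$. Up to errors of bounded rank and vanishing norm, $\mathcal T=\mathcal T_0$ and $\mathcal T_0'\mathcal T_0=I-\sum_l\eta_l\eta_l'/T$. Such errors change the determinants below by factors $1+o_p(1)$, because $d_i<1$ keeps the relevant singular values bounded away from zero.

Write the columns $S_i$ of $\mathcal T_0$ as $OA^{1/2}$ with $O'O=I$. The range of $O$ and $\mathbb R^{S_i}$ share a subspace of codimension at most $N$, so Gram–Schmidt gives $\det(O'\tilde G'\tilde GO)/\tilde J_i\to1$ in probability. The compression of $(O'\tilde G'\tilde GO)^{-1}$ to a deterministic subspace of bounded dimension tends to $I/e_i$. By (A.2) and the matrix determinant lemma,
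$$J_i/\tilde J_i=\det\Big(I+\frac1T\sum_l\big[c_lc_l'/e_i-\eta_l\eta_l'\big]_{S_iS_i}\Big)+o_p(1).$$
Vectors with different $l$ are asymptotically orthogonal on $S_i$, so the limit factorizes over $l$. Call the factor for $l=i$ $\,j_i$; it is positive. The factor for $l\ne i$ is
$$(1+\pi_iC_l/e_i)(1-\pi_iH_l)+\pi_i^2P_l^2/e_i=(1-\omega_{il})^2/e_i .$$

For $N=1$ we need the expectation itself. By Cauchy–Binet, $J_i$ is a quadratic polynomial in $Gb_i$. We may therefore replace this vector by a Gaussian vector with the same covariance. The rows of $G_{S_i}$ become $N(0,A/T)$, with $A=I-(1+o(1))\eta_i\eta_i'/T$ on $S_i$. For any vector $x$,
$$\mathbb E\det(G_{S_i}'G_{S_i}+xx')=\det\Big(A+\frac{xx'}{1-|S_i|/T}\Big)\prod_{n=1}^{|S_i|}\Big(1-\frac nT\Big).$$
With $x=g_{i,S_i}/\sqrt{TQ_{ii}}$ this equals $(j_i+o(1))\,e_i^{1-N}\,\mathbb E\tilde J_i$.

Thus $\prod J_i$, divided by the product of the $N=1$ expectations, equals $\mathcal D\{\prod_{i<l}(1-\omega_{il})^4+o_p(1)\}$. By Lemma A.2(a), averaging over $\mathcal D$ leaves $(1-\omega)^2$ per pair. Combining this with (A.4) and rearranging, the limiting weight of a pair is
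$$\ell=\frac{(1-\omega)^2\tau_0\tau_1}{\sqrt{H_0H_1}}\exp\Big\{\zeta X_{\xi\xi}+\frac{(1-\kappa)\zeta^2+U^2-\tau_0^2\epsilon_0^2-\tau_1^2\epsilon_1^2+\rho^2}2-\frac{\Delta^2}{2H_0H_1}\Big\}.$$

*Step 5: the statistic.* Note that $M_SY=M_S\mathbf r$. Let $\bar Q$ and $\bar\Sigma$ be $Q$ and $\Sigma$ after dividing each $r_i$ by $\sqrt{R_i}$. By (A.2) and the Woodbury identity,
$$\bar\Sigma^{-1}=\bar Q^{-1}+\bar Q^{-1}\Omega\bar Q^{-1},\qquad\Omega=\mathbf c_S'(G_S'G_S)^{-1}\mathbf c_S/T,$$
where $\mathbf c_S$ holds the rows of $\mathbf c$ in $S$. As a function of $\tilde G$, $\Omega$ depends only on the compressions in Lemma A.2(b), with $\mathcal E=\operatorname{span}(\mathbf b,\mathbf c_S)$. We may therefore find its limit law without the weight $\mathcal D$.

Now put $A=\mathbf b'\mathbf c/T$, $\mathcal A=A'V^{-1}A$ and $\mathcal C=\mathbf c_S'\mathbf c_S/T-A'B^{-1}A$. Let $O$ be an orthonormal basis of the complement of $\mathbf b$ in $\mathbb R^S$. Partitioned inversion gives
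$$\Omega=\mathcal A+E'(O'G_S'M_{G\mathbf b}G_SO)^{-1}E/T,\qquad E=O'\mathbf c_S-O'G_S'G\mathbf b\,V^{-1}A .$$
The rows of $E$ are independent Gaussian vectors with covariance $\mathcal A$. The inverted matrix is Wishart and independent of $E$. The second term is therefore distributed as $(E'E)^{1/2}\mathcal S^{-1}(E'E)^{1/2}$, where $\mathcal S$ is an independent standard $N\times N$ Wishart matrix with $T-|S|$ degrees of freedom.

By the delta method,
$$(1-|S|/T)\,\Omega=\mathcal A+\mathcal C+T^{-1/2}\mathcal N,$$
where $\mathcal N=O_p(1)$ has asymptotically independent centered normal entries above the diagonal. The diagonal limits of $\mathcal A$ and $\mathcal C$ satisfy
$$\mathcal A_i=\frac{\theta_i^2}{\tau_i^2H_i},\qquad \mathcal A_i+\mathcal C_i=C_i-\bar\kappa(1-m_i)+\theta_iP_i=D_i-\nu.$$
The variance of $\mathcal N_{01}$ receives $\mathcal C_0\mathcal A_1+\mathcal C_1\mathcal A_0+(1-\nu)\mathcal A_0\mathcal A_1$ from $E$, and $\prod_{i=0}^1\{\mathcal C_i+(1-\nu)\mathcal A_i\}/\nu$ from $\mathcal S$. The sum is
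$$\operatorname{Var}\mathcal N_{01}=(D_0-\nu)(D_1-\nu)/\nu-\mathcal A_0\mathcal A_1.\tag{A.5}$$

It follows that $\Sigma_{ii}\to\nu R_i/D_i$. Using $\sqrt T(V^{-1}-B^{-1})_{01}=-\Delta/(H_0H_1)+o(1)$, we also get $t_{01}=-\sqrt{\nu/(D_0D_1)}\,\Theta+o_p(1)$, where
$$\Theta=\Xi-\frac{\theta_0\theta_1}{\tau_0\tau_1H_0H_1}\Delta+\mathcal N_{01},$$
$$\Xi=-(D_0+D_1-\nu)\zeta+X_{cc}-X_o+\theta_0X_{\eta c}+\theta_1X_{c\eta}.$$

*Step 6: change of measure.* Let $f$ be a continuous $[0,1]$-valued function of the quantities in the lemma. Steps 1–5 and Fatou's lemma show that $\liminf\mathbb Ef$ is at least the expectation of $f\prod\ell$ under the limit of $\mathbb Q$. We show next that each $\ell$ has mean one. Applying the bound to $f$ and $1-f$ then gives convergence to the law weighted by $\prod\ell$.

Multiply $\ell$ by $\varphi(\rho)\,d\rho$, so that $\rho$ is also a variable. Then $\Delta$ separates as an independent $N(0,H_0H_1)$ variable. The factor $\exp(\zeta X_{\xi\xi}-\kappa\zeta^2/2)$ shifts $(X_{\eta\eta},X_{\eta c},X_{c\eta},X_{cc},X_o)$ by $\zeta$ times
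$$(\omega,\ d_0-\omega,\ d_1-\omega,\ \kappa p_0p_1,\ v_o),\qquad v_o=\bar\kappa(1-m_0)(1-m_1).$$
Write $\tilde X$ for the recentered variables. Then
$$(1-\omega)\zeta=U+\tilde X_{\eta\eta},\qquad\epsilon_0=U+\tilde X_{\eta\xi},\qquad\epsilon_1=U+\tilde X_{\xi\eta}.$$
The remaining measure is the original Gaussian law, now for $\tilde X$, multiplied by
$$(1-\omega)\tau_0\tau_1(2\pi)^{-1/2}\exp\{(U^2-\tau_0^2\epsilon_0^2-\tau_1^2\epsilon_1^2)/2\}\,dU.\tag{A.6}$$

Consider an auxiliary law under which $\tilde X$ and $\epsilon_i\sim N(0,\tau_i^{-2})$ are independent. Under it, $U_0=\epsilon_0-\tilde X_{\eta\xi}$ and $U_1=\epsilon_1-\tilde X_{\xi\eta}$ have unit variances and covariance $\omega$. Comparing densities shows that (A.6) amounts to drawing $U\sim N(0,\frac{1+\omega}{1-\omega})$ and conditioning the auxiliary law on $U_0=U_1=U$. In particular, it is a probability measure.

Integration by parts in $U$, with $\tilde X$ fixed, gives
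$$\operatorname{Cov}(A,\Lambda)=\partial_UA/(\tau_0\tau_1)\tag{A.7}$$
for every linear form $A$ in $(\tilde X,U)$. Hence $\operatorname{Var}\Lambda=1-H_0H_1$, and $\rho=\Lambda+\Delta$ is $N(0,1)$. So $\mathbb E\ell=1$ for every $\rho$, and weighting by $\ell$ gives this joint Gaussian law conditioned on $\rho$.

*Step 7: moments.* Let $A$ be a linear form in $(\tilde X,\epsilon_0,\epsilon_1)$, with auxiliary variance $V_A$ and auxiliary covariances $k_i$ with $U_i$. The description in Step 6 gives, for real $s$,
$$\operatorname{Var}(A+sU)=V_A-s^2+\frac{2(k_0+s)(k_1+s)}{1-\omega}.\tag{A.8}$$
Since $D_0+D_1-\nu=R_0+R_1+\kappa-1+\mu-v_o$, substitution gives $\Xi=A-U-\mu\zeta$, with
$$A=\tilde X_{cc}-\tilde X_{\eta\eta}-\tilde X_o+\theta_0\epsilon_0+\theta_1\epsilon_1 .$$
The auxiliary moments are as follows.

- For this $A$, $k_0=k_1=\omega$ and $V_A=R_0+R_1+\kappa-2+2\omega-v_o$.
- For $\tilde X_{\eta\eta}$, $(k_0,k_1)=(-\pi_1H_0,-\pi_0H_1)$ and the variance is $H_0H_1/\kappa$.
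- Their covariance is $\omega-\pi_1H_0-\pi_0H_1$.

Now (A.8) and polarization give
$$\operatorname{Var}(A-U)=D_0+D_1-\nu-\mu,\qquad\operatorname{Cov}(A-U,\zeta)=-1,\qquad\operatorname{Var}\zeta=\gamma_1 .$$
The $\Delta$ term of $\Theta$ has variance $\mathcal A_0\mathcal A_1$. With (A.5) and (A.7), we obtain
$$\operatorname{Var}\Theta=\frac{D_0D_1}\nu+\mu+\mu^2\gamma_1,\qquad
\operatorname{Cov}(\Theta,\rho)=-\frac{(1-\theta_0)(1-\theta_1)+\mu/(1-\omega)}{\tau_0\tau_1}.$$
As $(1-\theta_i)/\tau_i=\sqrt{R_i}$, the limit of $t_{01}$ has variance $\sigma_1^2$ and covariance $a_1$ with $\rho$. Conditioning on $\rho$ completes the proof. ∎

**Proof of Theorem 1.** Condition on the core. By passing to subsequences and using Skorokhod's representation, we may treat it as deterministic, with convergent $\rho_{il}$. Write $y_i=Wh_i^*+M_Wy_i$, where the $h_i^*$ are arbitrary sequences.

Let $h_i$ be a candidate core coefficient in lasso $i$ and $s_i\in\lambda_{i,T}\partial\|h_i\|_1$ a subgradient. Both are determined by $u_i=h_i+s_i$. Let $Y_u$ have columns $y_i-Wh_i$, and let $\mathbf r$ and $S_i$ come from its lassos on $Z$.

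The solution of (1) is characterized by $W'r_i=s_i$ for all $i$. There is at most one nondegenerate zero, and the absolute Jacobian in $u$ is $\prod_i\det(W_{I_i}'M_{S_i}W_{I_i})$, where $I_i$ is the support of $h_i$. We apply (A.1) on the set where $\max_i\|h_i-h_i^*\|\le C$, which has bounded Lebesgue measure. There $Y_u'Y_u/T=Y'M_WY/T+O(1/T)$, so Lemma A.3 applies to $Y_u$, uniformly in $u$ and with a limit that does not depend on $u$.

Apply to $Z$ a uniform rotation fixing the columns of $Y_u$. This preserves the law of $Z$ and the values of the quantities in Lemma A.3. The density of a fixed-size block of a uniform orthogonal matrix, scaled by $\sqrt T$, converges locally uniformly to the Gaussian density. Given the unrotated $Z$, the density of $W'\mathbf r$ is therefore locally uniformly close to that of independent vectors
$$N\big(e_i\Sigma_W(h_i^*-h_i),\ (R_i-e_i^2)\Sigma_W\big).$$

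Given also $W'r_i=s_i$, the component of $W$ in $\operatorname{span}(Y_u,\mathbf r)$ is $O_p(T^{-1/2})$, and the rest is uniformly oriented. Hence
$$W'M_{S_i}W\xrightarrow{p}e_i\Sigma_W,\qquad W'M_SW\xrightarrow{p}\nu\Sigma_W,\qquad W'M_SY_u=O_p(1).$$
Each $Wh_i$ lies in the span of the selected core controls. After partialling out all selected controls, the Gram matrix of $Y$ is thus $Y_u'M_SY_u+O_p(1)$. It follows that $t_l=t_{0l}+o_p(1)$, and the stated relations for $F$, $LM$, the selected counts and the residual variance hold under this conditional law.

Let $f$ be a continuous $[0,1]$-valued function of these statistics, with expectation $\bar f$ under the limit given by Lemma A.3. The integrand in (A.1) is, uniformly, at least
$$\bar f\prod_i\varphi_i\big(s_i+e_i\Sigma_W(h_i-h_i^*)\big)\det\big(e_i(\Sigma_W)_{I_iI_i}\big)-o(1),$$
where $\varphi_i$ is the $N(0,(R_i-e_i^2)\Sigma_W)$ density.

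The map $u_i\mapsto s_i+e_i\Sigma_W(h_i-h_i^*)$ is a bijection, because inverting it means solving a strictly convex $k$-dimensional lasso. Its Jacobian is the displayed determinant, so the product integrates to one. Since $s_i$ is bounded, the mass outside our set vanishes as $C\to\infty$, uniformly in $h_i^*$.

Thus $\liminf\mathbb Ef\ge\bar f$, and the same bound for $1-f$ gives convergence. Finally, integrate over $(\rho_{0l})_l\sim N(\delta,I_q)$. The claim for Algorithm 1 follows from the continuity of (2). ∎

**Proof of Theorem 2.** We first record two facts. Cauchy–Schwarz applied to $\mathbb E\xi\eta=\pi_i$ gives $H_i\ge\kappa\pi_i^2$. Hence
$$P_i\le d_ip_i,\qquad\tau_0\tau_l(1-\omega_l)\ge1.\tag{A.9}$$
Next, $1/m_i=\int_0^1\exp\{\alpha_i^2(1-x^2)/2\}\,dx$ lies between $\exp(\alpha_i^2/3)$ and $\exp(\alpha_i^2/2)$, the lower bound by Jensen's inequality. Combining this with Pólya's (1949) inequality $p_i^2\le1-\exp(-2\alpha_i^2/\pi)$ and with $\pi_i\le\exp(-\alpha_i^2/2)$ gives
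$$\pi_i\le m_i\le\sqrt{1-p_i^2}.\tag{A.10}$$

(i) The lower bound is immediate. For the upper bound take $l=1$. As $D_i\ge2\sqrt{R_i\bar\kappa m_i}$,
$$\sigma_1^2-1\le\frac{\sqrt{m_0m_1}\,\nu(1+\mu\gamma_1)}{4\sqrt{R_0R_1}} .$$
Removing the other lassos increases $\nu$ and $\mu$ and changes nothing else on the right, so we may take $q=1$. Put
$$z=p_0p_1,\qquad w=\sqrt{(1-p_0^2)(1-p_1^2)}\le1-z,\qquad\psi=\frac\omega{1-\omega},$$
$$u=1-\frac\nu{1-\omega}=\psi\Big(\frac{p_0}{\pi_0}+\frac{p_1}{\pi_1}\Big)\in(0,1).$$
By (A.9), $\sqrt{R_0R_1}\ge e_0e_1/(1-\omega)=\nu+\kappa\psi z$. Also $m_0m_1\le w$ and $1-\sqrt w\ge z/2$. It therefore suffices to show that
$$\kappa w^{3/2}\nu\gamma_1\le\nu/2+\kappa\psi.\tag{A.11}$$

By (A.9), $(1-\omega)\gamma_1\le1+\psi\{p_0+p_1+(1+2\psi)z\}$. The rearrangement inequality gives $u/\psi-p_0-p_1=\sum_ip_i^2/\pi_i\ge z(2+u/\psi)$. Using also $u\ge2\psi\sqrt z$,
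$$(1-\omega)\gamma_1\le1+u+z(2\psi^2-\psi-u)\le1+u+u^2/2.$$
In particular, $\nu\gamma_1\le1-u^2/2$.

Suppose first that $u\ge2\psi^2-\psi$, so that $\nu\gamma_1\le(1-u)(1+u)$. We have $(1-u)(1+u)^2\le32/27$ and $w^3/(\pi_0\pi_1)\le\max_p(1-p)(1+p)^3=27/16$. The square of the left side of (A.11) is thus at most
$$2\kappa^2\pi_0\pi_1(1-u)=2\kappa\psi\nu\le(\nu/2+\kappa\psi)^2.$$

Suppose instead that $u<2\psi^2-\psi$. Since $\kappa w\le1-\nu=(\psi+u)/(1+\psi)$ and $\nu=(1-u)/(1+\psi)$, (A.11) follows from
$$(\psi+u)(1-u^2/2-\psi)\le(1-u)/2 .$$
The left side decreases in $\psi\ge1/2$. So it suffices to check the point $\psi_*\in[1/2,1]$ with $2\psi_*^2-\psi_*=u$. There the left side minus the right side equals $(1-\psi_*)(u-\frac12)-(\psi_*+u)u^2/2$. This is nonpositive, because $u-\frac12\le u^2/2$ and $0\le1-\psi_*\le\psi_*+u$.

The size bound follows from $2\Phi(-1.96/\sqrt{5/4})<0.08$.

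(ii) Let $\Pi_i=\prod_{j\ne i}p_j$, so that $e_i=\nu+\kappa p_i(1-\Pi_i)$. If $d_ip_i\le2e_i$, then (A.9) gives $R_i=e_i^2/(e_i+P_i)\ge e_i/3$. Otherwise $\Pi_i>1/2$, and (A.10) gives $\bar\kappa m_i\ge d_ip_i/2>e_i$. In both cases $D_i\ge e_i/3\ge\nu/3$.

Together with $\nu\gamma_l\le1$ and $\mu_l\le D_l$, this gives
$$\sigma_l^2-1\le4m_l\,\bar\kappa m_0/D_0\le24\,m_l\Pi_0 .$$
The last step uses $D_0\ge\kappa p_0/6$ when $\Pi_0\le1/2$, and $D_0\ge\bar\kappa m_0$ otherwise.

By Mills' ratio, $m_l\le C\pi_l\{1+\log(1/\pi_l)\}$. With $s=\sum_{l\ge1}\pi_l$, concavity and $\Pi_0\le\exp(-s)$ yield
$$\sum_l(\sigma_l^2-1)\le Cs\exp(-s)\{1+\log(q/s)\}\le C\log(2q).$$

By part (i), $\mathbb E\exp\{\sum_l(\sigma_l^2-1)\xi_l^2\}\le\exp\{2\sum_l(\sigma_l^2-1)\}$. So, for large enough $C$, $\sum_l(\sigma_l^2-1)\xi_l^2$ exceeds $C\log(2q)$ with probability at most $1/q$. For $q\ge2$ the $\chi_q^2$ density is at most $C/\sqrt q$, which gives the size bound. The case $q=1$ is covered by enlarging $C$.

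(iii) By (A.9) and (A.10), the bracket defining $a_l$ in (2) is less than $\sqrt{R_0R_l}+\bar\kappa\sqrt{m_0m_l}$. By Cauchy–Schwarz, this is at most $\sqrt{D_0D_l}$. ∎
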